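\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\bT}{\bar T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The simplest expression of the Moore--Penrose metric generalized inverse without quasi--additivity: exact criteria and sharp stability estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a bounded linear operator between real Banach spaces with Moore--Penrose metric generalized inverse $T^M$. We characterize the bounded linear perturbations $\bT=T+\delta T$ for which $\bT^M=T^M(I+\delta TT^M)^{-1}$, assuming no smoothness, quasi--additivity or smallness. If each of the two spaces is smooth, or is reflexive with all exposed points smooth, the criterion is that $\bT$ has the kernel and the range of $T$. Among reflexive or strictly convex spaces this geometric hypothesis cannot be weakened. For closed range operators between spaces whose moduli of convexity and smoothness have power type, we bound the error of the formula from above and from below by powers of the gaps between the kernels and between the ranges. In the same setting we obtain a H\"older estimate for best approximate solutions of operator equations. All the exponents are optimal for operators from $\ell^r$ to $\ell^s$, $1<r,s<\infty$.
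\vspace{3mm}

\noindent 2020 {\it Mathematics Subject Classification}: Primary 47A05; Secondary 46B20, 47A55

\noindent{\it Key words}: metric generalized inverse, perturbation, exposed point, gap, best approximate solution
\end{abstract}

\section{Introduction}

In what follows $X$ and $Y$ are real Banach spaces, $B(X,Y)$ is the space of bounded linear operators from $X$ to $Y$, and $\N(T)$, $\R(T)$ are the kernel and the range of a mapping $T$. If $T\in B(X,Y)$ and both $\N(T)$ and $\R(T)$ are Chebyshev subspaces, then for each $b\in Y$ there is exactly one vector $T^Mb$ of least norm among the minimizers of $\|Tx-b\|$. Metric generalized inverses go back to Nashed and Votruba \cite{NV}, and the Moore--Penrose metric generalized inverse $T^M$ was studied by H.~Wang and Y.~Wang \cite{WW}. It is bounded and homogeneous, but as a rule it is not linear.

Let $\bT=T+\delta T$. For small perturbations in Hilbert spaces, Ding \cite{Ding} showed that $\bT^\dagger=T^\dagger(I+\delta TT^\dagger)^{-1}$ exactly when $\bT$ has the kernel and the range of $T$. Cao and Xue \cite[Theorem 3.4]{CX}, extending a result from the thesis of H.~Ma, proved the same criterion for the \emph{simplest expression}
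\begin{equation}\label{simple}
\bT^M=T^M(I_Y+\delta TT^M)^{-1}.
\end{equation}
They assumed that $X$ and $Y$ are smooth, that $T^M$ and $\bT^M$ exist, that $I_X+T^M\delta T$ is invertible, and that $T^M$ is quasi--additive on $\R(\delta T)$, which means $T^M(y+z)=T^My+T^Mz$ for $y\in Y$ and $z\in\R(\delta T)$. Quasi--additivity is a partial linearity of $T^M$, and it is used in \cite{CX14} as well. On all of $\R(T)$ it amounts to the linearity of the metric projector onto $\N(T)$ (see, for instance, \cite{MH}). Later work has concentrated on upper bounds for $\|\bT^M\|$ and $\|\bT^M-T^M\|$; see Du \cite{Du}, Du and Chen \cite{DC}, Cao and Zhang \cite{CZ}, and Cao and Xue \cite{CX18}. The bounds in \cite{CX18} replace quasi--additivity by a uniform strong uniqueness property. As far as we know, the following questions have not been answered. When does \eqref{simple} hold if nothing is assumed about additivity? In which spaces is it equivalent to the preservation of the kernel and the range? How large is its error when the kernel and the range do move?

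Theorem \ref{main} answers the first question in arbitrary Banach spaces. Provided $T^M$ and $\bT^M$ exist, \eqref{simple} holds if and only if the two kernels have the same metric complement and so do the two ranges. The invertibility of $I_Y+\delta TT^M$ is then automatic. It follows that the criterion of Cao and Xue is valid without quasi--additivity, both in smooth spaces and in reflexive spaces whose exposed points are smooth. Theorem \ref{geom} answers the second question among reflexive or strictly convex spaces: for any other space $X$ of this kind, the criterion fails for some operators defined on $X$ and for some operators into $X$. Theorem \ref{quant} answers the third for closed range operators between spaces with moduli of convexity and smoothness of power type, by a two--sided estimate in terms of gaps.

In the same spaces we then study the stability of the best approximate solution $T^Mb$. As long as $\|T^M\|$ and $\|\bT^M\|$ stay bounded, it satisfies a H\"older estimate in $T$ and $b$ (Theorem \ref{holder}). For operators from $\ell^r$ to $\ell^s$, all the exponents in Theorems \ref{quant} and \ref{holder} are optimal (Theorem \ref{sharp}). In particular, the optimal H\"older exponent for operators on $\ell^r$ is $r^2/4$ if $1<r\le2$, and $2/(r(r-1))$ if $2\le r<\infty$.

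\section{Preliminaries}

For a homogeneous mapping $S$ we write $\|S\|=\sup_{\|x\|\le1}\|Sx\|$. Products of mappings are compositions.

\begin{defn}
A \emph{support functional} of $x\in X\setminus\{0\}$ is an $f\in X^*$ with $\|f\|=1$ and $f(x)=\|x\|$. A unit vector $x$ is a \emph{smooth point} if it has only one support functional. It is an \emph{exposed point} if one of its support functionals takes the value $1$ at no other point of the unit ball. The space is \emph{smooth} if all unit vectors are smooth points.
\end{defn}

\begin{defn}[cf.\ \cite{Singer}]
The \emph{metric complement} of a closed subspace $U\subset X$ is the homogeneous set
$$U^\circ=\{x\in X:\ \|x\|=\dist(x,U)\}.$$
The subspace $U$ is \emph{Chebyshev} if each $x\in X$ has a unique nearest point $\pi_Ux$ in $U$. Equivalently, each $x$ is in exactly one way the sum of an element of $U$ and an element of $U^\circ$.
\end{defn}

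By the Hahn--Banach theorem, a vector $x\neq0$ lies in $U^\circ$ if and only if it has a support functional in the annihilator $U^\perp$. So $U^\circ$ is the set denoted by $F_X^{-1}(U^\perp)$ in \cite{CX}. The metric projector $\pi_U$ is homogeneous and $\|\pi_U\|\le2$. In a reflexive strictly convex space every closed subspace is Chebyshev.

\begin{defn}[cf.\ \cite{WW}]
Let $T\in B(X,Y)$. We say that $T^M$ \emph{exists} if $\N(T)$ and $\R(T)$ are Chebyshev subspaces. Each $y\in Y$ then has a unique representation
\begin{equation}\label{dec}
y=u+Tx,\qquad u\in\R(T)^\circ,\quad x\in\N(T)^\circ,
\end{equation}
and the \emph{Moore--Penrose metric generalized inverse} is given by $T^My=x$.
\end{defn}

This is the unique bounded homogeneous mapping with $TT^MT=T$, $T^MTT^M=T^M$, $T^MT=I_X-\pi_{\N(T)}$ and $TT^M=\pi_{\R(T)}$. In \eqref{dec} we have $\|u\|\le\|y\|$. It is immediate from \eqref{dec} that
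\begin{equation}\label{NR}
\N(T^M)=\R(T)^\circ,\qquad \R(T^M)=\N(T)^\circ,\qquad T^M=T^M\pi_{\R(T)},
\end{equation}
and that
\begin{equation}\label{shift}
T^M(y+Tx)=(I_X-\pi_{\N(T)})(T^My+x)\qquad(y\in Y,\ x\in X).
\end{equation}

The next lemma is a special case of the density of strongly exposing functionals in spaces with the Radon--Nikod\'ym property.

\begin{lem}[{\cite[Chapter 5]{Phelps}}]\label{dense}
If $Z\ne\{0\}$ is reflexive, the norm one functionals that take the value $1$ at exactly one point of the unit ball of $Z$ are dense in the unit sphere of $Z^*$.
\end{lem}

The remaining notions are needed only in Section 4. The \emph{gap} from a closed subspace $V$ to a closed subspace $U$ is
$$\delta(V,U)=\sup\{\dist(v,U):\ v\in V,\ \|v\|\le1\}\in[0,1].$$

\begin{defn}
Let $1<p\le2\le q<\infty$. A Banach space is \emph{of class $(p,q)$} if, for some $c,C>0$, its modulus of smoothness is at most $Ct^p$ and its modulus of convexity is at least $ct^q$.
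\end{defn}

Such spaces are reflexive, strictly convex and smooth, so between them $T^M$ exists whenever $\R(T)$ is closed. For $1<r<\infty$, the spaces $L^r$ and $\ell^r$ are of class $(\min\{r,2\},\max\{r,2\})$; see \cite[Section 1.e]{LT}.

\begin{lem}[cf.\ \cite{Xu}]\label{xu}
Let $X$ be of class $(p,q)$. There are $c,C>0$ such that, for each unit vector $x$ with support functional $f$,
\begin{align}
\|x+h\|^q&\ge1+qf(h)+c\|h\|^q\qquad(h\in X),\label{uc}\\
\|x+h\|^q&\le1+qf(h)+C\|h\|^p\qquad(\|h\|\le1).\label{us}
\end{align}
\end{lem}

\begin{proof}
Xu \cite{Xu} proves \eqref{uc}, and also $\|x+h\|^p\le1+\sigma$ with $\sigma=pf(h)+C_1\|h\|^p$. For $\|h\|\le1$ we have $\sigma\ge-1$ and $|\sigma|\le(p+C_1)\|h\|$. On the interval $[-1,p+C_1]$ we have $(1+\sigma)^{q/p}\le1+\frac qp\sigma+C_2\sigma^2$ for some $C_2$. Since $\|h\|^2\le\|h\|^p$, this gives \eqref{us}.
\end{proof}

\section{The simplest expression of the perturbed Moore--Penrose metric generalized inverse}

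In this section $T,\delta T\in B(X,Y)$, $T^M$ exists, and
$$\bT=T+\delta T,\qquad W_Y=I_Y+\delta TT^M,\qquad W_X=I_X+T^M\delta T.$$
We begin with two lemmas. The first one takes over the role of quasi--additivity.

\begin{lem}\label{key}
If $y=u+Tx$ as in \eqref{dec}, then $W_Yy=u+\bT x$. If moreover $\bT^M$ exists, then the mapping $E=\bT^MW_Y-T^M$ satisfies
\begin{equation}\label{E}
Ey=\bT^Mu-\pi_{\N(\bT)}(x+\bT^Mu).
\end{equation}
In particular, $Eu=\bT^Mu$ and $E(Tx)=-\pi_{\N(\bT)}x$.
\end{lem}

\begin{proof}
Since $T^My=x$, we have $W_Yy=u+Tx+\delta Tx=u+\bT x$. Now apply \eqref{shift} and \eqref{NR} to $\bT$.
\end{proof}

We shall use the following condition on a Banach space.
\begin{enumerate}
\item[(S)] The space is smooth, or it is reflexive and all its exposed points are smooth points.
\end{enumerate}

\begin{lem}\label{compl}
Let $X$ satisfy {\rm(S)} and let $U,V\subset X$ be Chebyshev subspaces. If $U^\circ\subset V^\circ$, then $V\subset U$. In particular, $U^\circ=V^\circ$ implies $U=V$.
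\end{lem}

\begin{proof}
For smooth $X$ the argument is that of \cite[Lemma 3.3]{CX}. Suppose that $v\in V\setminus U$, and put $x=v-\pi_Uv\in U^\circ\setminus\{0\}$. The only support functional $f$ of $x$ annihilates both $U$ and $V$. Hence $\|x\|=f(x)=0$, a contradiction.

Now let $X$ be reflexive with smooth exposed points. We may assume $U\ne X$. Let $f\in U^\perp=(X/U)^*$ have norm one and take the value $1$ at exactly one point $\xi$ of the unit ball of $X/U$. As $U$ is Chebyshev, the coset $\xi$ contains exactly one vector $x$ with $\|x\|\le1$, and $x\in U^\circ$. Any $x'$ with $\|x'\|\le1$ and $f(x')=1$ belongs to $\xi$, and so equals $x$. Thus $x$ is exposed, and therefore $f$ is its only support functional. Since $x\in V^\circ$, we get $f\in V^\perp$. By Lemma \ref{dense} such $f$ are dense in the unit sphere of $U^\perp$. Hence $U^\perp\subset V^\perp$, that is, $V\subset U$.
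\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let $X,Y$ be Banach spaces, let $T\in B(X,Y)$ be such that $T^M$ exists, and let $\delta T\in B(X,Y)$ be arbitrary. Consider the statements:
\begin{enumerate}
\item[$(1)$] $\bT^M$ exists, $I_Y+\delta TT^M$ is bijective, and $\bT^M=T^M(I_Y+\delta TT^M)^{-1}$;
\item[$(2)$] $\bT^M$ exists, $\N(\bT)^\circ=\N(T)^\circ$ and $\R(\bT)^\circ=\R(T)^\circ$;
\item[$(3)$] $\N(\bT)=\N(T)$ and $\R(\bT)=\R(T)$;
\item[$(4)$] $\N(T)\subset\N(\delta T)$, $\R(\delta T)\subset\R(T)$, and $I_Y+\delta TT^M$ is bijective.
\end{enumerate}
Then $(4)\Leftrightarrow(3)\Rightarrow(2)\Leftrightarrow(1)$. Under any of these conditions $(I_Y+\delta TT^M)^{-1}=I_Y-\delta T\bT^M$ is bounded and homogeneous. If $X$ and $Y$ satisfy {\rm(S)}, all four statements are equivalent.
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$ From $\bT^M=T^MW_Y^{-1}$ we get $\R(\bT^M)=\R(T^M)$ and $\N(\bT^M)=W_Y\N(T^M)$. The last set is $\N(T^M)$, because $W_Y$ is the identity on $\N(T^M)$. Now use \eqref{NR}.

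$(2)\Rightarrow(1)$ By \eqref{dec}, applied to $T$ and to $\bT$, the maps $(u,x)\mapsto u+Tx$ and $(u,x)\mapsto u+\bT x$ are bijections of the same set $\R(T)^\circ\times\N(T)^\circ$ onto $Y$, and
$$\bT^M(u+\bT x)=x=T^M(u+Tx).$$
By Lemma \ref{key}, $W_Y$ sends $u+Tx$ to $u+\bT x$. So $W_Y$ is bijective and $\bT^MW_Y=T^M$. Its inverse sends $u+\bT x$ to $u+Tx$, and is therefore $I_Y-\delta T\bT^M$.

$(3)\Rightarrow(2)$ is trivial.

$(3)\Rightarrow(4)$ The two inclusions follow from $\delta T=\bT-T$, and $W_Y$ is bijective since (3) implies (1).

$(4)\Rightarrow(3)$ The inclusions give $\N(T)\subset\N(\bT)$ and $\R(\bT)\subset\R(T)$. Let $m\in\R(T)$. As $W_Y$ is onto, $m=u+\bT x$ for some $u\in\R(T)^\circ$ and $x\in X$. Then $u\in\R(T)\cap\R(T)^\circ=\{0\}$, so $m\in\R(\bT)$. Next let $z\in\N(\bT)$, and put $x=z-\pi_{\N(T)}z\in\N(T)^\circ$. Then $W_Y(Tx)=\bT x=0=W_Y0$. As $W_Y$ is injective, $Tz=Tx=0$.

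Finally, under (S) the implication $(2)\Rightarrow(3)$ is Lemma \ref{compl}.
\end{proof}

\begin{rem}
Under the hypotheses of \cite[Theorem 3.4]{CX} the mapping $W_Y$ is bijective and $T^MW_Y^{-1}=W_X^{-1}T^M$ (see \cite[Lemma 3.2]{CX14}). So that theorem is a special case of Theorem \ref{main}. The next corollary gives \eqref{simple} without the quasi--additivity assumed in \cite[Corollary 4.7]{CX14}, and without the linearity and approximative compactness assumed in Ma's result quoted in \cite[Remark 3.5]{CX}.
\end{rem}

\begin{cor}\label{small}
Let $T^M$ exist, $\N(T)\subset\N(\delta T)$ and $\R(\delta T)\subset\R(T)$. If $\|\delta TT^M\|<1$ or $\|T^M\delta T\|<1$, then all the statements $(1)$--$(4)$ of Theorem \ref{main} hold.
\end{cor}

\begin{proof}
The restriction $A$ of $\delta TT^M$ to $\R(T)$ satisfies $AT=\delta T(I_X-\pi_{\N(T)})=\delta T$. So $A$ is a linear operator on the Banach space $\R(T)$, of norm at most $\|\delta TT^M\|$. With respect to the equivalent norm $|Tx|=\dist(x,\N(T))=\|T^MTx\|$, its norm is at most $\|T^M\delta T\|$. In either case $I+A$ is invertible on $\R(T)$, and $\bT=(I+A)T$ gives (3).
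\end{proof}

We show next that (S) is the exact geometric condition among reflexive or strictly convex spaces.

\begin{thm}\label{geom}
Let $X$ be reflexive or strictly convex. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $X$ satisfies {\rm(S)};
\item[\rm(b)] for each Banach space $Z$ and all $T,\delta T\in B(X,Z)$ such that $T^M$ exists, statement $(1)$ of Theorem \ref{main} implies $\N(\bT)=\N(T)$;
\item[\rm(c)] for each Banach space $Z$ and all $T,\delta T\in B(Z,X)$ such that $T^M$ exists, statement $(1)$ of Theorem \ref{main} implies $\R(\bT)=\R(T)$.
\end{enumerate}
If {\rm(a)} fails, then {\rm(b)} and {\rm(c)} fail with $T^M$ linear and with $\delta T$ of rank one and arbitrarily small norm.
\end{thm}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{compl}, (a) implies (b) and (c).

Suppose that (a) fails. In a strictly convex space every unit vector is exposed, so in both cases there is an exposed point $x_0$ which is not smooth. Let $f$ expose $x_0$, let $g\ne f$ be another support functional of $x_0$, and put $f_t=(1-t)f+tg$ for $0\le t<1$. Each $f_t$ has norm one and exposes $x_0$. Since $\dist(x,\N(f_t))=|f_t(x)|$, it follows that $\N(f_t)^\circ=\RR x_0$, and hence that $\N(f_t)$ is Chebyshev. For $t>0$ we have $\N(f_t)\ne\N(f)$, because $f_t\ne f$ and $f_t(x_0)=f(x_0)=1$.

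Take $Z=\RR$, $T=f$ and $\bT=f_t$ with $t>0$. Here $T^M\xi=\xi x_0$. Statement (2) of Theorem \ref{main} holds, hence so does (1), but the kernels differ.

Next take $Z=\N(f)$, let $T\colon Z\to X$ be the inclusion, and put $\bT z=z-f_t(z)x_0=z-tg(z)x_0$. Here $T^My=y-f(y)x_0$. Both operators are injective, and their ranges are $\N(f)$ and $\N(f_t)$. Again (2) and (1) hold, but the ranges differ. In both cases $\delta T$ has rank one and norm at most $2t$.
\end{proof}

\begin{rem}
(a) Condition (S) is strictly weaker than smoothness. Give $\RR^3$ the norm with unit ball $\{\varphi\le1\}$, where
$$\varphi(x)=x_3^2+\bigl(x_2^2+\max\{|x_1|-1,0\}^4\bigr)^{1/2}.$$
The function $\varphi$ is convex, even and coercive. On the unit sphere it is differentiable except on the two segments $\{(x_1,0,\pm1):|x_1|\le1\}$. At each point of these segments, endpoints included, its directional derivative is $h\mapsto|h_2|\pm2h_3$. So the support functionals there are the normalizations of $(0,t,\pm2)$, $|t|\le1$, and all of them are constant on the segment. Thus there are nonsmooth points, but none of them is exposed.

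(b) Reflexivity cannot simply be deleted from (S). Let $Z=L^1[0,1]$ and $X=Z\oplus_1Z$. The unit ball of $X$ has no extreme points, hence no exposed points. For $0\le t<1$ let $T_t(f,g)=tf+g$. Each $T_t$ maps $X$ onto $Z$, and $\|(f,g-tf)\|\ge\|g\|+(1-t)\|f\|$. So the distinct kernels $\N(T_t)$ are all Chebyshev with metric complement $\{0\}\oplus Z$. For $T=T_0$ and $\bT=T_t$, $t>0$, statement (1) holds and (3) does not.
\end{rem}

We end this section with the other expression considered in \cite{CX}, namely $W_X^{-1}T^M$. Without quasi--additivity it needs a correction.

\begin{prop}\label{left}
Let $T^M$ exist and put $N=\N(T)$.
\begin{enumerate}
\item[\rm(a)] If $\N(\bT)=N$ and $\R(\bT)=\R(T)$, then $I_X+T^M\delta T$ is bijective and
$$\bT^M=(I_X-\pi_N)(I_X+T^M\delta T)^{-1}T^M.$$
\item[\rm(b)] The formula $\bT^M=(I_X+T^M\delta T)^{-1}T^M$ holds for all sufficiently small $\delta T$ as in {\rm(a)} if and only if $\pi_N$ is linear.
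\end{enumerate}
\end{prop}

\begin{proof}
(a) The inclusions in Theorem \ref{main}(4) give $TW_X=\bT$ and $W_X(x+n)=W_Xx+n$ for $n\in N$. If $W_Xx=W_Xx'$, the first identity gives $x-x'\in N$, and the second gives $x=x'$. Given $w\in X$, choose $x$ with $\bT x=Tw$. Then $n=w-W_Xx\in N$ and $W_X(x+n)=w$. So $W_X$ is bijective. For $x=W_X^{-1}T^My$ we have $\bT x=TT^My=\pi_{\R(\bT)}y$, whence $\bT^My=\bT^M\bT x=(I_X-\pi_N)x$.

(b) If $\pi_N$ is linear, then $T^M$ is linear on $\R(T)$. For $x=\bT^My\in N^\circ$ we then get $W_Xx=T^MTx+T^M\delta Tx=T^M\bT x=T^My$, which is the formula.

Conversely, suppose that the formula holds when $\|\delta T\|<\varepsilon$, where we may assume $\varepsilon\|T^M\|<1$. For such $\delta T$ we have $W_X\bT^M=T^M$, and so $W_XN^\circ\subset N^\circ$. Let $x,x'\in N^\circ$ with $\|Tx'\|<\varepsilon\|x\|$. Choose $f\in N^\perp$ with $f(x)=1$ and $\|f\|=1/\|x\|$, and put $\delta T=f(\cdot)Tx'$. Then $\|\delta T\|<\varepsilon$, and $\delta T$ is as in (a) by Corollary \ref{small}. Hence $x+x'=W_Xx\in N^\circ$. Now let $x,x'\in N^\circ$ be any linearly independent vectors. The segment from $x$ to $x+x'$ stays away from $0$. So for large $n$ we may add $x'/n$ to $x$ a total of $n$ times without leaving $N^\circ$. Being homogeneous, $N^\circ$ is therefore a linear subspace, and $\pi_N$ is linear.
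\end{proof}

Quasi--additivity on $\R(\delta T)$ forces $W_XT^M=T^MW_Y$. So whenever $\pi_{\N(T)}$ is nonlinear, Proposition \ref{left} yields arbitrarily small perturbations for which \eqref{simple} holds although quasi--additivity fails. An example is $\N(T)=\RR(1,1,1)$ in $\ell^r_3$, $1<r<\infty$, $r\neq2$. Its metric complement contains $(1,-1,0)$ and $(1,0,-1)$ but not their sum.

\section{Stability of the simplest expression and of best approximate solutions}

In this section $X$ is of class $(p_X,q_X)$, $Y$ is of class $(p_Y,q_Y)$, and $T$ and $\bT=T+\delta T$ are nonzero operators in $B(X,Y)$ with closed ranges. We put
\begin{gather*}
K=\max\{\|T^M\|,\|\bT^M\|\},\qquad L=\max\{\|T\|,\|\bT\|\},\\
\nu=\delta(\N(\bT),\N(T)),\qquad\mu=\delta(\R(\bT),\R(T)).
\end{gather*}
The letters $c,C$ stand for positive constants which depend only on the exponents and constants of Lemma \ref{xu} for the spaces involved.

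We need one lemma on metric projectors. For a fixed subspace, the exponent $p/q$ in part (1) goes back to Bj\"ornest\aa l \cite{Bj}. For upper estimates when the subspace varies, see Penot \cite{Penot} and Kro\'o and Pinkus \cite{KP}. We give a proof because we need the two contributions separately, together with a lower bound.

\begin{lem}\label{proj}
Let $U,V$ be closed subspaces of a space of class $(p,q)$, and let $d=\delta(V,U)$.
\begin{enumerate}
\item[$(1)$] If $x\in U^\circ$, $\rho>0$ and $\|x\|,\|h\|\le\rho$, then
$$\|\pi_V(x+h)\|\le C\rho\bigl(d^{1/(q-1)}+(\|h\|/\rho)^{p/q}\bigr).$$
\item[$(2)$] The number $\theta=\sup\{\|\pi_Vx\|:x\in U^\circ,\ \|x\|\le1\}$ satisfies $\theta\ge c\,d^{1/(p-1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $w=\pi_V(x+h)$. If $\|x\|\le\|h\|$, then $\|w\|\le4\|h\|$, which suffices. Let $\|h\|<\|x\|$. The right--hand side is nondecreasing in $\rho$, so by homogeneity we may assume $\rho=\|x\|=1$. The support functional $f$ of $x$ lies in $U^\perp$, hence $|f(w)|\le\dist(w,U)\le d\|w\|$. By \eqref{uc} and \eqref{us},
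$$1+qf(h-w)+c\|h-w\|^q\le\|x+h-w\|^q\le\|x+h\|^q\le1+qf(h)+C\|h\|^p.$$
Thus $c\|h-w\|^q\le qd\|w\|+C\|h\|^p$. Since $\|h\|^q\le\|h\|^p$, we obtain $\|w\|^q\le C\max\{d\|w\|,\|h\|^p\}$, and (1) follows.

(2) We may assume $d>0$. Let $f\in U^\perp$ with $\|f\|=1$, and let $v\in V$ with $\|v\|\le1$. By reflexivity $f$ is the support functional of a unit vector $x$. Then $x\in U^\circ$, so $f(\pi_Vx)\le d\theta$. For $0<t\le1$, \eqref{uc} and \eqref{us} give
$$1-qd\theta\le\|x-\pi_Vx\|^q\le\|x-tv\|^q\le1-qtf(v)+Ct^p.$$
The supremum of $f(v)$ over all such $f$ and $v$ is $d$. Hence $q(t-\theta)d\le Ct^p$. Letting $t\to0$ shows that $\theta\neq0$. If $\theta\le1/2$, the choice $t=2\theta$ gives $d\le C\theta^{p-1}$. If $\theta>1/2$, the same inequality follows from $d\le1$.
\end{proof}

\noindent$(\mathbf i)$ We first estimate the error of the simplest expression. It is measured by the mapping $E$ of Lemma \ref{key}, which is defined whether or not $W_Y$ is bijective.

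\begin{thm}\label{quant}
Under the assumptions of this section, the mapping $E=\bT^M(I_Y+\delta TT^M)-T^M$ satisfies
\begin{equation}\label{two}
\frac cL\Bigl(\nu^{\frac1{p_X-1}}+\mu^{\frac1{p_Y-1}}\Bigr)\le\|E\|\le CK\Bigl(\nu^{\frac1{q_X-1}}+\mu^{\frac{p_X}{q_X(q_Y-1)}}\Bigr).
\end{equation}
If $I_Y+\delta TT^M$ is bijective and $\|\delta TT^M\|\le1/2$, the same estimates hold, with other constants, for $\|\bT^M-T^M(I_Y+\delta TT^M)^{-1}\|$.
\end{thm}

\begin{proof}
For $x\in\N(T)^\circ$ and $u\in\R(T)^\circ$, Lemma \ref{key} gives
$$\|\pi_{\N(\bT)}x\|=\|E(Tx)\|\le L\|E\|\|x\|,\qquad\|\pi_{\R(\bT)}u\|=\|\bT Eu\|\le L\|E\|\|u\|.$$
The lower bound now follows from Lemma \ref{proj}(2), applied in $X$ and in $Y$.

For the upper bound let $\|y\|\le1$, write $y=u+Tx$ as in \eqref{dec}, and put $h=\bT^Mu$. Then $\|u\|\le1$ and $\|x\|,\|h\|\le K$. By \eqref{NR} and Lemma \ref{proj}(1) in $Y$,
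$$\|h\|\le K\|\pi_{\R(\bT)}u\|\le CK\mu^{1/(q_Y-1)}.$$
By \eqref{E} and Lemma \ref{proj}(1) in $X$ with $\rho=K$,
$$\|Ey\|\le\|h\|+\|\pi_{\N(\bT)}(x+h)\|\le CK\bigl(\nu^{1/(q_X-1)}+(\|h\|/K)^{p_X/q_X}\bigr).$$
This proves \eqref{two}. The last assertion follows from $E=(\bT^M-T^MW_Y^{-1})W_Y$ and $\frac12\|y\|\le\|W_Yy\|\le\frac32\|y\|$.
\end{proof}

\noindent$(\mathbf{ii})$ We turn to the problem of minimizing $\|Tx-b\|$ and its perturbation, the problem of minimizing $\|\bT x-\bar b\|$ with $\bar b=b+\delta b$. Their solutions of least norm are $T^Mb$ and $\bT^M\bar b$. Put
\begin{equation}\label{alpha}
\alpha=\min\Bigl\{\frac1{q_X-1},\ \frac{p_X}{q_X(q_Y-1)},\ \frac{p_Xp_Y}{q_Xq_Y}\Bigr\}.
\end{equation}

\begin{thm}\label{holder}
Under the assumptions of this section, let $b\ne0$ and $\varepsilon=K\|\delta T\|+\|\delta b\|/\|b\|\le1$. Then
\begin{equation}\label{hol}
\|\bT^M\bar b-T^Mb\|\le CK\|b\|\,\varepsilon^\alpha.
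\end{equation}
In particular, $\|\bT^M-T^M\|\le CK(K\|\delta T\|)^\alpha$ if $K\|\delta T\|\le1$.
\end{thm}

\begin{proof}
For $z\in\N(\bT)$ we have $\dist(z,\N(T))=\|T^MTz\|=\|T^M\delta Tz\|$. For $y\in\R(\bT)$ we have $y=\bT\bT^My$, so $\dist(y,\R(T))\le\|\delta T\bT^My\|$. Hence $\nu,\mu\le\varepsilon$.

We may assume $\|b\|=1$. Write $b=u+Tx$ as in \eqref{dec}. Then $\bar b=(u+g)+\bT x$, where $g=\delta b-\delta Tx$ has norm at most $\varepsilon$. Put $h=\bT^M(u+g)$, so that $\|h\|\le2K$. Lemma \ref{proj}(1) in $Y$ with $\rho=1$ gives
$$\|h\|\le K\|\pi_{\R(\bT)}(u+g)\|\le CK\bigl(\varepsilon^{1/(q_Y-1)}+\varepsilon^{p_Y/q_Y}\bigr).$$
By \eqref{shift} we have $\bT^M\bar b-T^Mb=h-\pi_{\N(\bT)}(x+h)$. By Lemma \ref{proj}(1) in $X$ with $\rho=2K$, the norm of this vector is at most $CK\bigl(\varepsilon^{1/(q_X-1)}+(\|h\|/(2K))^{p_X/q_X}\bigr)$. This gives \eqref{hol}.
\end{proof}

\begin{rem}
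The corresponding estimate in \cite[Theorem 4.4]{CX} is stated for smooth reflexive spaces. It assumes equal kernels, equal ranges and quasi--additivity on $\R(T)$, and its right--hand side does not tend to zero with the perturbation. The presence of $\|\bT^M\|$ in $K$ cannot be avoided, since $T\mapsto T^M$ is discontinuous already for matrices when the rank changes.
\end{rem}

\noindent$(\mathbf{iii})$ It remains to show that the exponents are optimal. We write $f\asymp g$ if $f/g$ stays between two positive constants as $t\downarrow0$. From now on constants may depend on $r$ and $s$, but not on $t$.

Let $1<r<\infty$, $p=\min\{r,2\}$ and $q=\max\{r,2\}$. In $\ell^r_3$ put $e=2^{-1/r}(1,1,0)$. If $r\ge2$, let $a=(1,-1,0)$ and $z=(0,0,1)$. If $r<2$, interchange these definitions of $a$ and $z$. By convexity and Taylor's formula,
\begin{equation}\label{model}
\|e+\eta a+\zeta z\|^r=1+A(\eta)+B(\zeta),
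\end{equation}
where $A,B\ge0$, $A(\eta)=(c_1+o(1))|\eta|^p$ as $\eta\to0$, $B(\zeta)=(c_2+o(1))|\zeta|^q$ as $\zeta\to0$, and $c_1,c_2>0$. In particular, $e\in U^\circ$ for each subspace $U\subset\spn\{a,z\}$. For $0<t\le1$ put
$$w(t)=z+t^{1-p/q}a.$$

\begin{lem}\label{lines}
In $\ell^r_3$ the following hold as $t\downarrow0$.
\begin{enumerate}
\item[$(1)$] Let $(v,k)$ be $(a,p)$ or $(z,q)$. Then $\pi_{\RR(v+te)}e=\lambda(v+te)$ with $\lambda\asymp t^{1/(k-1)}$.
\item[$(2)$] Let $t'=(1+o(1))t$. Then $\pi_{\RR w(t)}(e+t'a)=\lambda w(t)$ with $\lambda\asymp t^{p/q}$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that convex functions on $\RR$ converge pointwise to a function with a unique minimizer $\sigma_0$. Then their minimizers converge to $\sigma_0$, as one sees by comparing the values at $\sigma_0$ and $\sigma_0\pm\epsilon$.

(1) Substitute $\lambda=t^{1/(k-1)}\sigma$, and let $c_0$ be $c_1$ or $c_2$ according as $v=a$ or $v=z$. For fixed $\sigma$, \eqref{model} gives
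$$\|e-\lambda(v+te)\|^r=(1-\lambda t)^r\Bigl\|e-\frac{\lambda v}{1-\lambda t}\Bigr\|^r=1+t^{\frac k{k-1}}\bigl(c_0|\sigma|^k-r\sigma+o(1)\bigr).$$
The function $c_0|\sigma|^k-r\sigma$ has a unique minimizer, which is positive.

(2) Substitute $\lambda=t^{p/q}\sigma$. For fixed $\sigma$,
\begin{align*}
\|e+t'a-\lambda w(t)\|^r&=1+A(t'-t\sigma)+B(-t^{p/q}\sigma)\\
&=1+t^p\bigl(c_1|1-\sigma|^p+c_2|\sigma|^q+o(1)\bigr).
\end{align*}
The function $c_1|1-\sigma|^p+c_2|\sigma|^q$ has a unique minimizer, which lies in $(0,1)$.
\end{proof}

\begin{thm}\label{sharp}
Let $1<r,s<\infty$. Let $X$ be $\ell^r$ or $\ell^r_m$ with $m\ge3$, and let $Y$ be $\ell^s$ or $\ell^s_n$ with $n\ge4$. Put $p_X=\min\{r,2\}$, $q_X=\max\{r,2\}$, $p_Y=\min\{s,2\}$ and $q_Y=\max\{s,2\}$. Then neither exponent on the left of \eqref{two} can be decreased, neither exponent on the right of \eqref{two} can be increased, and the exponent $\alpha$ in \eqref{hol} cannot be increased. This remains so if $\delta b=0$ and the constants may depend on upper bounds for $K$ and $L$.
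\end{thm}

\begin{proof}
If $T$ is extended by zero to an operator from $X\oplus_rX'$ to $Y\oplus_sY'$, its metric generalized inverse becomes $(y,y')\mapsto(T^My,0)$, and none of the quantities in question changes. So it suffices to use spaces isometric to $\ell^r_m$ with $m\le3$ and to $\ell^s_n$ with $n\le4$. Subscripts $X$ and $Y$ distinguish the vectors $e,a,z,w(t)$ of $\ell^r_3$ from those of $\ell^s_3$. We construct four families, depending on a small $t>0$, with $K\asymp L\asymp1$ and $\|\delta T\|\asymp t$.

\emph{Family 1.} Let $(v,k)$ be $(a_X,p_X)$ or $(z_X,q_X)$. Take $X=\spn\{e_X,v\}$, which is isometric to $\ell^r_2$, and $Y=\RR$. Put
$$T(\xi e_X+\eta v)=\xi,\qquad\bT(\xi e_X+\eta v)=\xi-t\eta.$$
The kernels are $\RR v$ and $\RR(v+te_X)$, so $\nu\asymp t$, while $\mu=0$. Also $T^M1=e_X$ and $\delta TT^M=0$. By Lemmas \ref{key} and \ref{lines}(1),
$$\|\bT^M-T^M\|=\|E\|=\|\pi_{\RR(v+te_X)}e_X\|\asymp t^{1/(k-1)}.$$
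This settles both exponents of $\nu$, and the first term of \eqref{alpha}.

\emph{Family 2.} Take $X=\RR$ and $Y=\spn\{e_Y,a_Y\}$, with $T\xi=\xi a_Y$ and $\bT\xi=\xi(a_Y+te_Y)$. Then $\nu=0$, $\mu\asymp t$ and $\R(T)^\circ=\RR e_Y$. By \eqref{E} we have $E(\eta e_Y+\xi a_Y)=\eta\bT^Me_Y$, and $|\eta|\le\|\eta e_Y+\xi a_Y\|$. So $\|E\|=|\bT^Me_Y|\asymp t^{1/(p_Y-1)}$ by Lemma \ref{lines}(1). This settles the exponent of $\mu$ on the left of \eqref{two}.

The other two families share a construction. Take $X=\ell^r_3$, $Y=\ell^s_3\oplus_s\RR$ and $b=(e_Y,1)$. For $0<\tau\le1$ define $Q_\tau\colon X\to\RR^2$ by
$$Q_\tau\bigl(\xi_1a_X+\xi_2e_X+\zeta w_X(\tau)\bigr)=(\xi_1,\xi_2).$$
These operators are uniformly bounded, and they have the common right inverse $(\xi_1,\xi_2)\mapsto\xi_1a_X+\xi_2e_X$. Below we choose linear maps $S,\bar S\colon\RR^2\to Y$, bounded above and below uniformly for small $t$, with $\|\bar S-S\|\asymp t$ and
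$$S(\xi_1,\xi_2)=(\xi_1v,\xi_2)\quad\text{for some }v\in\spn\{a_Y,z_Y\}.$$
Write $\pi_{\R(\bar S)}b=\bar S(\beta_1,\beta_2)$. We shall have $0<\beta_1\to0$ and $\beta_2\to1$. We then put
$$\tau=\beta_1/\beta_2,\qquad T=SQ_\tau,\qquad\bT=\bar SQ_\tau.$$
Thus $K\asymp L\asymp1$ and $\|\delta T\|\asymp t$, and both kernels are $\RR w_X(\tau)$. By \eqref{model}, $b=(e_Y,0)+Te_X$ is the decomposition \eqref{dec}, so $T^Mb=e_X$. On the other hand, Lemma \ref{lines}(2) gives
$$\bT^Mb=\beta_2(I_X-\pi_{\RR w_X(\tau)})(e_X+\tau a_X)=\beta_2\bigl(e_X+\tau a_X-\lambda w_X(\tau)\bigr)$$
with $\lambda\asymp\tau^{p_X/q_X}$. Comparing the coefficients of $z_X$ in the basis $e_X,a_X,z_X$, we get
\begin{equation}\label{low}
\|\bT^Mb-T^Mb\|\ge c\,\beta_1^{\,p_X/q_X}.
\end{equation}

\emph{Family 3.} Take $v=z_Y$ and $\bar S(\xi_1,\xi_2)=(\xi_1(z_Y+te_Y),\xi_2)$. Then $\beta_2=1$, and $\beta_1\asymp t^{1/(q_Y-1)}$ by Lemma \ref{lines}(1). Here $\nu=0$ and $\mu\asymp t$. Since $\delta Te_X=0$, we have $W_Yb=b$, and \eqref{low} gives
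$$\|Eb\|=\|\bT^Mb-T^Mb\|\ge c\,t^{\frac{p_X}{q_X(q_Y-1)}}.$$
This settles the exponent of $\mu$ on the right of \eqref{two}, and the second term of \eqref{alpha}.

\emph{Family 4.} Take $v=w_Y(t)$ and $\bar S(\xi_1,\xi_2)=(\xi_1w_Y(t)-t\xi_2a_Y,\xi_2)$. The pair $(\beta_1,\beta_2)$ minimizes
$$\|e_Y+t\xi_2a_Y-\xi_1w_Y(t)\|^s+|1-\xi_2|^s.$$
By \eqref{model} the first term is always at least $1$, and the value of the sum at $(0,1)$ tends to $1$. Hence $\beta_2\to1$. Minimizing in $\xi_1$ with $\xi_2=\beta_2$ fixed, we get $\beta_1\asymp t^{p_Y/q_Y}$ from Lemma \ref{lines}(2). Now \eqref{low} gives
$$\|\bT^Mb-T^Mb\|\ge c\,t^{\frac{p_Xp_Y}{q_Xq_Y}},$$
which settles the third term of \eqref{alpha}.
\end{proof}

In Families 3 and 4 the operator $T$ varies with $t$. On $\ell^r$ a single operator suffices.

\begin{cor}
For $X=Y=\ell^r$, Theorem \ref{holder} holds with
$$\alpha=\frac{r^2}4\quad(1<r\le2),\qquad\alpha=\frac2{r(r-1)}\quad(2\le r<\infty).$$
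Moreover, there are closed range operators $T$ and $T_j\neq T$ on $\ell^r$ such that $\|T_j-T\|\to0$, $\sup_j\|T_j^M\|<\infty$ and $\|T_j^M-T^M\|\ge c\|T_j-T\|^\alpha$.
\end{cor}

\begin{proof}
The value of $\alpha$ is read off from \eqref{alpha}. The minimum is the third term if $r\le2$, and the second term if $r\ge2$. Accordingly, take Family 4 or Family 3 along a sequence of small numbers $t_j\to0$. Let $T$ be the $\ell^r$--direct sum of the unperturbed operators, and obtain $T_j$ by perturbing the $j$th summand only. The uniform bounds for $K$ and $L$ show that these operators are bounded and have closed ranges. Metric projectors onto $\ell^r$--direct sums of subspaces act summand by summand, and hence so do $T^M$ and $T_j^M$. The assertions now follow from the estimates for the $j$th summand.
\end{proof}

\end{document}
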